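# Sharp consistency thresholds for robust Bayesian graphical modeling using γ-divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical lasso based on the γ-divergence can ignore any number of sufficiently large outliers. This paper asks when it also ignores observations from a correctly specified Gaussian model. We obtain sharp thresholds for the maximum a posteriori estimate, the weighted Bayesian bootstrap, and the synthetic posterior distribution. Suppose that the dimension $p$ grows polynomially in the sample size $n$ and the penalty is a large multiple of $\sqrt{\log p/n}$. Then every global minimizer attains the usual graphical lasso rate for sparse graphs if $\gamma p$ has a limit below 4. If the limit exceeds 4, it retains only $n^{o(1)}$ observations and is inconsistent. We also derive the phase diagram for all polynomially decaying penalties. In fixed dimension we find the exact critical penalty, below which the estimate collapses onto a single observation, and the limiting probability of collapse at criticality. For example, with $\gamma=0.1$ and any fixed graphical lasso prior, the synthetic posterior is consistent if and only if $p\le22$.

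## 1 Introduction

Let $y_1,\dots,y_n$ be independent observations from $\mathcal N_p(0,\Sigma)$. Gaussian graphical modeling concerns the precision matrix $\Omega_0=\Sigma^{-1}$, whose zero entries describe conditional independence. The graphical lasso (Friedman et al., 2008) and its Bayesian version (Wang, 2012) are sensitive to outliers. Hirose et al. (2017) therefore replaced the Gaussian likelihood by the γ-likelihood of Fujisawa and Eguchi (2008). Onizuka and Hashimoto (2023) used the objective function

$$
L(\Omega)=-\frac1\gamma\log\Big\{\frac1n\sum_{i=1}^n e^{-\gamma y_i^\top\Omega y_i/2}\Big\}-\frac{\log|\Omega|}{2(1+\gamma)}+\lambda\|\Omega\|_1 \tag{1}
$$

to define a posterior density proportional to $e^{-L}$ on the set $M^+$ of positive definite matrices. Here $\|\Omega\|_1=\sum_{j,k}|\omega_{jk}|$ includes the diagonal. For computation they used the weighted Bayesian bootstrap (WBB) of Newton et al. (2021). We call a global minimizer of (1) the γ-lasso. It is the maximum a posteriori (MAP) estimate.

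Onizuka and Hashimoto (2023) proved that outliers tending to infinity disappear from this posterior. Unusually, their theorem places no bound on the proportion of outliers. Nikai and Muroya (2026) later showed that the minimizer of (1) has additive breakdown point one. The method is thus able to disregard all observations but one. **When does it use this ability on a sample that contains no outliers?**

Two terms compete. Retaining only $m$ of the $n$ observations costs about $\gamma^{-1}\log(n/m)$ in (1). If $m\ll p$, a precision matrix that is large on the orthogonal complement of these observations gains about $(p/2)\log\{1/(\lambda\sqrt m)\}$. Our main task is to prove that no choice of subset and matrix does substantially better. The results are as follows.

1. For fixed $p$, the critical penalty is $n^{-\kappa_c}$, where $\kappa_c=2/p+2/\{\gamma(p-1)\}$. At this scale the probability of collapse onto one observation has an explicit limit (Theorem 1).
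2. For growing $p$, the number of retained observations is $n^{1-o(1)}$, $p\,n^{o(1)}$ or $n^{o(1)}$, according to explicit thresholds for $\gamma p$ (Theorem 2). For the standard penalty there is a single threshold, $\gamma p=4$.
3. Below the threshold, all global minimizers attain the usual rate for sparse graphs. No side constraint is needed, and $p$ may be much larger than $n$ (Theorem 3).

The asymptotic theory of the γ-lasso was left open by Hirose et al. (2017), and that of its WBB for growing $p$ by Onizuka and Hashimoto (2023). We know of no earlier consistency theorem for the global minimizers of (1).

Section 2 introduces the setting and auxiliary results. Section 3 states and proves the theorems. Section 4 gives their consequences and compares them with earlier work, and Section 5 concludes. The propositions are proved in Appendix A.

## 2 Robust Bayesian graphical models on clean data

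### 2.1 Objective function and retained observations

The quantities $p,\gamma,\lambda,\Sigma$ may depend on $n$. Throughout, there is a fixed $b\ge1$ such that

$$
2\le p\le n^b,\qquad n^{-b}\le\lambda\le1,\qquad 0<\gamma\le1,\qquad b^{-1}I\preceq\Sigma\preceq bI .
$$

We write "whp" for "with probability tending to one". The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

Let the weights $w_1,\dots,w_n$ be either all equal to one, or independent standard exponential variables independent of the data. Unless stated otherwise, the results cover both cases. Put $q_i=y_i^\top\Omega y_i$, $a=2+2/\gamma$, $\rho=2(1+\gamma)\lambda$, and

$$
W(\Omega)=\frac1n\sum_{i=1}^nw_ie^{-\gamma q_i/2},\qquad F(\Omega)=-a\log W(\Omega)-\log|\Omega|+\rho\|\Omega\|_1 .
$$

For unit weights, $F=2(1+\gamma)L$. Since $W$ is bounded, $F$ attains its minimum on $M^+$. We study the sets of near-minimizers

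$$
\mathcal M_\delta=\{\Omega\in M^+:F(\Omega)\le\min F+\delta\}.
$$

Accuracy is measured by the Stein loss $D(\Omega)=\operatorname{tr}(\Sigma\Omega)-\log|\Sigma\Omega|-p$. Consistency means that $D/p\to0$ in probability.

**Definition 1.** The matrix $\Omega$ *retains* $y_i$ if $q_i\le8p$. The number of retained observations is $m=m(\Omega)$, and $K=\log(n/m)$.

The true matrix retains each observation with probability at least $7/8$. The relative weight of $y_i$ in the fit is $s_i=w_ie^{-\gamma q_i/2}/\{nW(\Omega)\}$.

### 2.2 Posterior distributions and the bootstrap

For a learning rate $t>0$, let $\pi_t(\Omega\mid Y)\propto e^{-tL(\Omega)}$. Onizuka and Hashimoto (2023) take $t=1$. For fixed $p,\gamma,\lambda,\Sigma$, the law of large numbers and dominated convergence show that $\pi_1$ converges to the density proportional to

$$
|\Omega|^{1/(2+2\gamma)}\,|I+\gamma\Sigma\Omega|^{-1/(2\gamma)}e^{-\lambda\|\Omega\|_1}.
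$$

It does not concentrate, so the question of consistency concerns its mode, its WBB draws, and larger values of $t$. The choice $t=n$ and $\lambda=\lambda_0/n$ is the construction of Hashimoto and Sugasawa (2020), applied with the fixed prior $\pi(\Omega)\propto e^{-\lambda_0\|\Omega\|_1}$. We call it the *synthetic posterior*.

**Proposition 1.** *Let the weights equal one and let $8\le t\le n^b$. There is a constant $C$ such that $\pi_t(\mathcal M_\delta\mid Y)\to1$ in probability for $\delta=Cp^2(\log n)/t$.*

A WBB draw minimizes $F$ with penalty $w_0\lambda$, where $(w_0,\dots,w_n)\sim(n+1)\mathrm{Dirichlet}(1,\dots,1)$. The ratios of $w_1,\dots,w_n$ are independent of $w_0$, and a common factor only shifts $F$. Given $w_0$, a draw is therefore distributed as a minimizer with exponential weights and penalty $w_0\lambda$. Moreover, $w_0$ converges in law to a standard exponential variable. Statements about $\mathcal M_\delta$ thus cover all three procedures.

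### 2.3 Auxiliary results

The next proposition gives the cost of discarding observations.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Whp, every $\Omega\in\mathcal M_p$ satisfies $\rho\|\Omega\|_1\le4p$, $\sum_{i:q_i\le8p}s_i\ge1/2$, and*

$$
a\{(1-\varepsilon)K-C_\varepsilon\}-\log|\Omega|\ \le\ F(\Omega)\ \le\ a+Cp. \tag{2}
$$

The gain is controlled by lower bounds on the volume of an ellipsoid that contains $m$ of the observations.

**Proposition 3.** *Fix $\varepsilon\in(0,1]$.*

*(i) Whp, every $\Omega\in M^+$ with $m\ge4p/\varepsilon$ satisfies $\log|\Omega|\le2(1+\varepsilon)^2K+Cp$.*

*(ii) Let $p\to\infty$ and put $\ell=\log(\lambda\sqrt{n/\log p})$. Whp, every $\Omega\in M^+$ with $m\ge1$ and $\rho\|\Omega\|_1\le4p$ satisfies*

$$
p^{-1}\log|\Omega|\le C_\varepsilon+\varepsilon K+(K/2-\ell)_+ .
$$

Put $W_0(\Omega)=\mathrm EW(\Omega)=|I+\gamma\Sigma\Omega|^{-1/2}$, $\zeta=W-W_0$ and $r_n=\sqrt{\log n/n}$. Chebyshev's inequality gives $|\zeta(\Omega_0)|\le r_n$ whp.

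**Proposition 4.** *The following hold uniformly over $\Omega\in M^+$ with $\rho\|\Omega\|_1\le4p$.*

*(i) If $p\log n=o(n)$, then $\zeta(\Omega)=o_P(1)$.*

*(ii) Whp, $|\zeta(\Omega)-\zeta(\Omega_0)|\le C\gamma r_n(\|\Omega-\Omega_0\|_1+\lambda)$.*

The constants in Propositions 2–4 depend only on $b$ and $\varepsilon$.

We also use two elementary facts. First, direct calculation gives

$$
F(\Omega)-F(\Omega_0)=D_\gamma(\Omega)+\rho(\|\Omega\|_1-\|\Omega_0\|_1)-a\log\frac{W(\Omega)}{W_0(\Omega)}+a\log\frac{W(\Omega_0)}{W_0(\Omega_0)}, \tag{3}
$$

where, with $\mu_1,\dots,\mu_p$ the eigenvalues of $\Sigma\Omega$,

$$
D_\gamma(\Omega)=\sum_{j=1}^p\int_1^{\mu_j}\frac{x-1}{x(1+\gamma x)}\,dx\ \ge\ \tfrac12W_0(\Omega)^2D(\Omega). \tag{4}
$$

The inequality holds because $1+\gamma x\le2W_0(\Omega)^{-2}$ on each interval of integration.

Second, $-a\log W\le F+\log|\Omega|$ and $p/a\le\gamma p/2$. If $\gamma p$ is bounded, (2) therefore shows that whp

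$$
\Omega\in\mathcal M_p\ \text{ and }\ \log|\Omega|\le Cp\quad\Longrightarrow\quad W(\Omega)\ge c. \tag{5}
$$

The last proposition describes a fit to one observation. For a unit vector $u$ and $x>0$, define

$$
G(B;x,u)=x\,u^\top Bu-\log|B|+\|B\|_1,\qquad h(u)=\inf_{B\succeq0,\ Bu=0}\{\|B\|_1-\log|B+uu^\top|\}.
$$

**Proposition 5.** *Let $p$ be fixed. Then $p-1\le h\le2p$, and the following hold for $B\in M^+$.*

*(i) $G(B;x,u)\ge p+\log x$.*

*(ii) As $x\to\infty$, $\min_BG(B;x,u)=1+\log x+h(u)+o(1)$ uniformly in $u$.*

*(iii) For each $C$ there is $c>0$ such that $G(B;x,u)\le\log x+C$ implies*

$$
z^\top Bz\ge c\{\|z\|^2/x+\|(I-uu^\top)z\|^2\}\quad\text{for all }z\in\mathbb R^p.
$$

## 3 Theoretical properties

### 3.1 Fixed dimension

**Definition 2.** The set $\mathcal M_\delta$ *collapses* if each of its members retains exactly one observation and has all eigenvalues at least $n^{1/p}$.

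Let $U$ be uniform on the unit sphere, and put

$$
\kappa_c=\frac2p+\frac{2}{\gamma(p-1)},\qquad
H=\frac{|\Sigma|^{(p-1)/2}(1+\gamma)^{p^2/(2\gamma)}}{2^{p^2/2}\,\Gamma(1+p/2)}\ \mathrm E\big[w_1^{ap/2}\big]\ \mathrm E\big[e^{-p\{1+h(U)\}/2}\big].
$$

**Theorem 1.** *Let $p,\gamma,\Sigma$ be fixed. Assume that $\lambda\to0$, $\lambda n^{\kappa_c}\to\theta\in[0,\infty]$ and $0\le\delta\to0$. Then, for every $\eta>0$,*

$$
\mathrm P\Big(\sup_{\mathcal M_\delta}D\le\eta\Big)\to e^{-H\theta^{-p(p-1)/2}},\qquad
\mathrm P(\mathcal M_\delta\text{ collapses})\to1-e^{-H\theta^{-p(p-1)/2}}.
$$

*In particular, $\theta=\infty$ gives consistency and $\theta=0$ gives collapse whp.*

**Proof.** Split $\mathcal M_\delta$ into $\mathcal A$, on which $m\ge40p$, and $\mathcal B$, on which $m<40p$.

*Step 1: fits to many observations.* Apply (2) and Proposition 3(i) with $\varepsilon=1/10$. Since $0.9a\ge3.6>2(1.1)^2$, whp $K\le C$ and $\log|\Omega|\le C$ on $\mathcal A$. Then (3)–(5) and Proposition 4(i) give $F(\Omega)-F(\Omega_0)\ge cD(\Omega)-o_P(1)$ on $\mathcal A$. The left side is at most $\delta$, and $F(\Omega_0)$ converges in probability to

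$$
F_0=(p+p/\gamma)\log(1+\gamma)+\log|\Sigma|.
$$

Hence, uniformly on $\mathcal A$,

$$
D(\Omega)=o_P(1),\qquad F(\Omega)=F_0+o_P(1). \tag{6}
$$

*Step 2: the best fit to one observation.* Let $F_i=F-a\log s_i\ge F$. With $u_i=y_i/\|y_i\|$ and $x_i=(1+\gamma)\|y_i\|^2/\rho$, we have

$$
F_i(\Omega)=a\log(n/w_i)+p\log\rho+G(\rho\Omega;x_i,u_i).
$$

Put $F_*=\min_{1\le i\le n}\min_\Omega F_i$ and $V_i=n^{2/p}\|y_i\|^2e^{h(u_i)}w_i^{-a}$. Polar coordinates and dominated convergence give $n\mathrm P(V_1\le v)\to Jv^{p/2}$, where

$$
J=\frac{\mathrm E[w_1^{ap/2}]\,\mathrm E[e^{-ph(U)/2}]}{2^{p/2}\,\Gamma(1+p/2)\,|\Sigma|^{1/2}} .
$$

Thus $V=\min_iV_i$ satisfies $\mathrm P(V>v)\to\exp(-Jv^{p/2})$.

Note that $a-2/p=(p-1)\kappa_c$. If $\theta=\infty$, Proposition 5(i) shows that $F_*\to\infty$ in probability. If $\theta<\infty$, then $n^{2/p}\rho\to0$, so $\min_ix_i\to\infty$ in probability. Proposition 5(ii) then gives, uniformly in $i$,

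$$
\min_\Omega F_i-F_0=\log(V_i/v_n)+o_P(1),\qquad v_n=\frac{|\Sigma|(1+\gamma)^{p/\gamma}}{e\,(2\lambda n^{\kappa_c})^{p-1}}. \tag{7}
$$

We have $Jv_n^{p/2}\to H\theta^{-p(p-1)/2}$. In all cases, $F_*-F_0$ therefore has a limit law on $[-\infty,\infty]$ with no atom at zero, and

$$
\mathrm P(F_*>F_0)\to\exp\{-H\theta^{-p(p-1)/2}\}. \tag{8}
$$

*Step 3: a fit to few observations uses only one.* Let $\Omega\in\mathcal B$. By Proposition 2, some retained observation $i$ has $s_i\ge1/(80p)$. Consequently,

$$
F_*\le F_i(\Omega)\le\min\{F_*,F(\Omega_0)\}+C.
$$

If $\theta=\infty$, this shows that $\mathcal B$ is empty whp.

Suppose that $\theta<\infty$. Then whp (7) gives $V_i\le CV$, and Proposition 5(iii) applies to $\rho\Omega$. We obtain $\Omega\succeq c\|y_i\|^{-2}I$ and, for a constant $c_0>0$,

$$
\gamma q_j/2\ge c_0T_{ij},\qquad T_{ij}=\frac{\|y_j\|^2}{\|y_i\|^2}+\frac{\|(I-u_iu_i^\top)y_j\|^2}{\rho}.
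$$

For each index $i$, let $R_i=\sum_{j\ne i}(1+w_j/w_i)e^{-c_0T_{ij}}$. Since the Gaussian density is bounded,

$$
\mathrm E(R_i\mid y_i,w_i)\le Cn(1+w_i^{-1})\|y_i\|\rho^{(p-1)/2}.
$$

The event $V_i\le v$ implies $\|y_i\|\le(vw_i^a)^{1/2}n^{-1/p}$. Given $w_i$, it has probability at most $C(vw_i^a)^{p/2}/n$. Thus, for every fixed $v$,

$$
\mathrm E\sum_iR_i1\{V_i\le v\}\le C_v(n^{2/p}\rho)^{(p-1)/2}\to0 .
$$

As $V$ is tight, $R_i=o_P(1)$ uniformly over the indices selected by $\Omega\in\mathcal B$.

It follows that $\min_{j\ne i}q_j\to\infty$ in probability, so $m=1$ whp. Also $\|y_i\|^2\le n^{-2/p}V_i\max_jw_j^a=O_P(n^{-2/p}\log^an)$, so whp all eigenvalues of $\Omega$ exceed $n^{1/p}$. Finally, $(1-s_i)/s_i\le e^{4\gamma p}R_i=o_P(1)$. Hence, uniformly on $\mathcal B$,

$$
F(\Omega)=F_i(\Omega)+a\log s_i\ge F_*-o_P(1). \tag{9}
$$

*Step 4: comparison.* Every member of $\mathcal M_\delta$ satisfies $F\le\min(F_0,F_*)+o_P(1)$. Outside an event of vanishing probability, (6) and (9) show that $\mathcal B$ is empty when $F_*>F_0$ and $\mathcal A$ is empty when $F_*<F_0$. The two events in the theorem are disjoint for large $n$, so (8) completes the proof. ∎

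The term $2/p$ in $\kappa_c$ reflects the choice of the retained observation. It is one of the shortest, with length of order $n^{-1/p}$.

### 3.2 Growing dimension

Now assume that

$$
p\to\infty,\qquad\frac{\log p}{\log n}\to\alpha\ge0,\qquad\frac{\log(1/\lambda)}{\log n}\to\kappa>0,\qquad\gamma p\to g\in(0,\infty]. \tag{10}
$$

A fixed $\gamma$ corresponds to $g=\infty$. Put $\bar\alpha=\min(\alpha,1)$ and

$$
g_c=\begin{cases}2/\kappa,&\kappa\le1/2,\\[2pt] \dfrac{4(1-\bar\alpha)}{2\kappa-\bar\alpha},&\kappa>1/2,\end{cases}
\qquad
\beta_*=\begin{cases}1,&g<g_c,\\ \bar\alpha,&g_c<g<4,\\ 0,&g>\max(g_c,4).\end{cases}
$$

**Theorem 2.** *Under (10), the following limits hold in probability.*

*(i) In each of the three cases defining $\beta_*$, $\log m(\Omega)/\log n\to\beta_*$ uniformly on $\mathcal M_p$. In the last two cases, $\log|\Omega|/(p\log n)\to\kappa-\beta_*/2$ uniformly on $\mathcal M_p$.*

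*(ii) If $g>g_c$, then $\inf_{\mathcal M_p}D/p\to\infty$.*

*(iii) If $g<g_c$, $\alpha<1$, $\lambda\|\Omega_0\|_1=o(p)$ and $\delta=o(p)$, then $\sup_{\mathcal M_\delta}D/p\to0$.*

**Proof.** Note that $a/p\to2/g$. For $\beta\in[0,1]$, define

$$
\psi(\beta)=(\kappa-\beta/2)_+1\{\beta\le\alpha\},\qquad\Phi(\beta)=\frac{2(1-\beta)}g-\psi(\beta).
$$

*Step 1: upper bound.* Fix $\beta\le\bar\alpha$ and let $k=\min\{\lceil n^\beta\rceil,\lceil p/\log p\rceil\}$. Then $k=o(p)$ and $\log k/\log n\to\beta$. Let $\Pi$ be the projection onto the orthogonal complement of $y_1,\dots,y_k$, and take

$$
\Omega=I+\Pi/(\rho\sqrt k).
$$

Since $\|\Pi\|_1\le p+p\|I-\Pi\|_F=p(1+\sqrt k)$, we have $\rho\|\Omega\|_1\le6p$. Also $q_i=\|y_i\|^2$ for $i\le k$. Keeping only these terms in $W$ and applying Jensen's inequality gives

$$
F(\Omega)\le a\log(n/k)-(p-k)\log\{1+1/(\rho\sqrt k)\}+O_P(p).
$$

Therefore

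$$
\min F/(p\log n)\le\Phi(\beta)+o_P(1). \tag{11}
$$

For $\beta>\bar\alpha$ we have $\Phi(\beta)\ge0$, and (11) follows from (2).

*Step 2: lower bound.* The function $\Phi$ is lower semicontinuous, so it has a minimizer, at which we apply (11). Let $\varepsilon\downarrow0$ sufficiently slowly in (2) and Proposition 3(ii), and take $\varepsilon=1$ in Proposition 3(i). On events of probability tending to one, all these bounds hold with deterministic errors $o(p\log n)$.

Take any sequence of outcomes in these events and any $\Omega\in\mathcal M_p$. Pass to a subsequence along which $\log m/\log n\to\beta$. Proposition 3(ii), and Proposition 3(i) when $\beta>\alpha$, give

$$
\log|\Omega|/(p\log n)\le\psi(\beta)+o(1).
$$

Together with (2) and (11), this yields

$$
\Phi(\beta)-o(1)\le\frac{2(1-\beta)}g-\frac{\log|\Omega|}{p\log n}\le\min\Phi+o(1).
$$

Hence $\beta$ minimizes $\Phi$, and $\log|\Omega|/(p\log n)\to\psi(\beta)$.

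*Step 3: minimization of $\Phi$.*

- If $\kappa\le1/2$ and $g<2/\kappa$, then $\Phi(\beta)\ge(2/g-\kappa)(1-\beta)$ and $\Phi(1)=0$. The unique minimizer is 1.
- If $g>\max(g_c,4)$, then $\Phi(0)=2/g-\kappa<0$. The function $\Phi$ is strictly increasing where $\psi>0$ and nonnegative elsewhere. The unique minimizer is 0.
- If $\kappa>1/2$ and $g<4$, then $\Phi$ is strictly decreasing on $[0,\bar\alpha]$ and equals $2(1-\beta)/g$ on $(\bar\alpha,1]$. The value $\Phi(\bar\alpha)$ has the sign of $g_c-g$. The unique minimizer is 1 if $g<g_c$ and $\bar\alpha$ if $g>g_c$.

This proves (i). For every $g>g_c$, including $g=4$ when $\kappa>1/2$, we have $\min\Phi<0$. At any minimizer, $\psi\ge-\min\Phi>0$. Thus $x=|\Sigma\Omega|^{1/p}\to\infty$ uniformly on $\mathcal M_p$. The inequality $D/p\ge x-1-\log x$ proves (ii).

*Step 4: consistency.* Under the assumptions of (iii), part (i) gives $m\ge4p$ whp, so $\log|\Omega|\le8K+Cp$. Since $a\asymp p\to\infty$, (2) gives $K\le C$, and (5) gives $W(\Omega)\ge c$. By (3), (4) and Proposition 4(i),

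$$
cD(\Omega)\le\delta+\rho\|\Omega_0\|_1+o_P(a)=o_P(p).\qquad∎
$$

Since $\|\Omega_0\|_1\le bp^{3/2}$, the condition on $\Omega_0$ in (iii) is automatic when $\kappa>\alpha/2$. The intermediate phase exists only for $\kappa>1/2$. If also $\alpha<1$, the fit in this phase retains $p\,n^{o(1)}$ observations.

### 3.3 Rate of convergence below the threshold

Let $s_0$ be the number of nonzero entries of $\Omega_0$, including the diagonal. Let $d$ be the largest number of nonzero entries in a row.

**Theorem 3.** *Assume that $p\to\infty$, $\log(1/\lambda)/\log n\to\kappa\in(0,1/2]$, $\lambda d\to0$, and $\bar g=\limsup\gamma p<2/\kappa$. There are constants $A,C$, depending only on $b,\kappa,\bar g$, with the following property. If $\lambda\ge Ar_n$, then whp*

$$
D(\Omega)+\lambda\|\Omega-\Omega_0\|_1\le C(s_0\lambda^2+\delta)\qquad\text{for all }\delta\in[0,p]\text{ and }\Omega\in\mathcal M_\delta .
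$$

**Proof.** We work on the events of Propositions 2, 3(ii) and 4(ii), with $|\zeta(\Omega_0)|\le r_n$ and $n$ large.

*Step 1: a positive fraction is retained.* Take $A\ge\sqrt b$, so that $\ell\ge0$. Since $K\le\log n$,

$$
(K/2-\ell)_+\le K(1/2-\ell/\log n)_+=\{\kappa+o(1)\}K.
$$

Choose $\varepsilon>0$ with $\bar g(\kappa+2\varepsilon)/2<1-2\varepsilon$. By (2), Proposition 3(ii) and $p/a\le\gamma p/2$,

$$
(1-\varepsilon)K\le C+(p/a)(\kappa+2\varepsilon)K\le C+(1-2\varepsilon)K.
$$

Hence $K\le C$ and $\log|\Omega|\le Cp$. By (5), $W(\Omega)\ge c$, where $c$ does not depend on $A$.

*Step 2: the stochastic term.* Put $\Delta=\Omega-\Omega_0$. We have $\|\Delta\|_1\le4p/\rho+bdp\le3p/\lambda$. Proposition 4(ii) therefore gives $|\zeta(\Omega)|\le C/A+o(1)$. For large $A$, it follows that $W_0(\Omega)\ge c$ and $|\zeta(\Omega)|\le W_0(\Omega)/2$. The same bounds hold at $\Omega_0$, because $W_0(\Omega_0)\ge e^{-\gamma p/2}$. Moreover,

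$$
|W_0(\Omega)-W_0(\Omega_0)|\le(\gamma/2)\,\mathrm E|y_1^\top\Delta y_1|\le\gamma b\|\Delta\|_1/2 .
$$

Since $a\gamma\le4$, the sum of the last two terms in (3) has absolute value at most

$$
2a\left|\frac{\zeta(\Omega)}{W_0(\Omega)}-\frac{\zeta(\Omega_0)}{W_0(\Omega_0)}\right|\le Cr_n(\|\Delta\|_1+\lambda)\le\frac\rho2(\|\Delta\|_1+\lambda),
$$

after increasing $A$ if necessary.

Let $\Delta_S$ be the restriction of $\Delta$ to the support of $\Omega_0$. Then $\|\Omega_0\|_1-\|\Omega\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1$. By (3) and (4), there is $c_1>0$ such that

$$
c_1D(\Omega)+\frac\rho2\|\Delta\|_1\le2\rho\|\Delta_S\|_1+\frac{\rho\lambda}2+\delta. \tag{12}
$$

*Step 3: sparsity.* The sign matrix $Z$ of $\Delta_S$ satisfies $\|Z\|_{\rm op}\le d$ and $\|Z\|_F^2\le s_0$. Let $z_j$ be the diagonal entries of $\Omega_0^{1/2}Z\Omega_0^{1/2}$ in an orthonormal eigenbasis of $\Sigma^{1/2}\Omega\Sigma^{1/2}$. Then

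$$
\|\Delta_S\|_1=\operatorname{tr}(Z\Delta)=\sum_jz_j(\mu_j-1),\qquad|z_j|\le bd,\qquad\sum_jz_j^2\le b^2s_0 .
$$

For $|x|\le1/2$ and $\mu>0$,

$$
x(\mu-1)-(\mu-1-\log\mu)\le-x-\log(1-x)\le x^2 .
$$

We may take $x=4\rho z_j/c_1$, since $\lambda d\to0$. Summing over $j$ gives

$$
2\rho\|\Delta_S\|_1\le\frac{c_1}2D(\Omega)+\frac{8b^2s_0\rho^2}{c_1}.
$$

Substitution in (12) completes the proof. ∎

## 4 Consequences and comparison with existing results

### 4.1 The γ-lasso and its bootstrap

Let $p=n^{\alpha+o(1)}$ with any $\alpha>0$, let $\lambda=A\sqrt{\log p/n}$, and let $\gamma p\to g$. Theorems 2 and 3 give the following dichotomy.

- If $g<4$, $A$ is large enough and $\lambda d\to0$, every global minimizer has $D=O_P(s_0\log p/n)$.
- If $g>4$, then for any $A>0$, every global minimizer retains $n^{o_P(1)}$ observations and has $|\Omega|^{1/p}=n^{1/2+o_P(1)}$. This holds even when $\Sigma=I$.

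When $s_0\log p=o(n)$, the first bound also holds for $\|\Omega-\Omega_0\|_F^2$. This is the rate of Rothman et al. (2008) for the non-robust graphical lasso.

For the WBB, we condition on $w_0$ as in Section 2.2. Theorem 2 is unchanged, and Theorem 1 holds with $\theta$ replaced by $w_0\theta$ and the limits averaged over a standard exponential $w_0$. If $\lambda/r_n\to\infty$, however slowly, Theorem 3 gives $D=O_P(s_0\lambda^2)$ for a draw. By Markov's inequality, the conditional law of the draw given the data contracts at this rate. This answers, for Stein loss, the question about growing $p$ raised by Onizuka and Hashimoto (2023).

### 4.2 The synthetic posterior

Here $\kappa=1$, and Proposition 1 applies with $\delta=Cp^2(\log n)/n$. For fixed $p$, Theorem 1 shows that the synthetic posterior is consistent if and only if

$$
\gamma(p-1)(p-2)<2p,
$$

whatever the prior parameter $\lambda_0>0$. At equality, it collapses with a limiting probability strictly between zero and one. For $p\to\infty$ with $\alpha<1$, Theorem 2 gives the threshold $\gamma p=4(1-\alpha)/(2-\alpha)$.

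Table 1 lists values obtained from Theorem 1. Onizuka and Hashimoto (2023) suggest $\gamma=0.05$ or $0.1$.

**Table 1.** Smallest fixed dimension in which the probability of collapse tends to one.

| | $\gamma=0.05$ | $\gamma=0.1$ | $\gamma=0.2$ | $\gamma=0.5$ |
|---|---|---|---|---|
| Synthetic posterior, fixed prior | 43 | 23 | 13 | 7 |
| γ-lasso or WBB, $\lambda\asymp n^{-1/2}$ | 85 | 45 | 25 | 13 |

### 4.3 Related results

Degeneracy of the unpenalized criterion is known. Jones et al. (2001) observed that a very small observation can create a spurious optimum in an exponential model. Nikai and Muroya (2026) proved that (1) has no minimizer when $\lambda=0$, and that a diagonal penalty restores existence and prevents breakdown. They also noted that, with an unknown mean, the location estimate can have a small breakdown point in high dimensions. Their theorems concern a fixed sample. Theorems 1 and 2 determine how large the penalty must be for the estimate to be statistically correct.

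Yang and Lozano (2015) proved error bounds for the trimmed graphical lasso, in which the number of retained observations is prescribed. In (1) this number is chosen by the optimization, and controlling it is the role of Proposition 3. Nie and Ročková (2023) obtained contraction rates for bootstrap posteriors in linear regression. Concentration theorems for generalized posteriors (Miller, 2021) require the empirical loss to be separated from its value at the truth outside each neighborhood of the truth. Theorem 1 locates the point at which this separation fails for (1).

## 5 Concluding remarks

The ability to reject arbitrarily many outliers has a cost on clean data. With the standard penalty in high dimensions, $\gamma$ must be below about $4/p$, and no fixed $\gamma$ is consistent. The posterior robustness theorem of Onizuka and Hashimoto (2023) holds for every $\gamma>0$. A choice such as $\gamma=2/p$ therefore keeps that property, while the MAP estimate attains the usual rate on clean data.

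Our results concern global near-minimizers and exact posterior distributions. For fixed $p$ and $\lambda\to0$, uniform convergence on compact sets always provides a consistent sequence of local minimizers. A majorize-minimization algorithm may return such a point even in the collapsed phase, but it is then not computing the MAP estimate. We have not determined when good local minimizers exist for growing $p$, or what happens on the boundary $g=g_c$.

## Appendix A. Proofs of propositions

We use two standard inequalities. The first follows from Jensen's inequality and is the majorization of Hirose et al. (2017):

$$
-a\log\frac{W(\Omega')}{W(\Omega)}\le(1+\gamma)\sum_is_i(\Omega)\,y_i^\top(\Omega'-\Omega)y_i. \tag{13}
$$

The second follows from symmetrization and Khintchine's inequality. For independent copies $X_i$ of $X$ and $k\ge2$,

$$
\Big\|\frac1N\sum_{i=1}^N(X_i-\mathrm EX)\Big\|_{L^k}\le2\sqrt{k/N}\,\|X\|_{L^k}. \tag{14}
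$$

**Proof of Proposition 1.** The density is proportional to $e^{-\tau F}$, where $\tau=t/(2+2\gamma)$ and $\tau-1\ge t/8$. Whp, $\sum_i\|y_i\|^2\le2bnp$. On this event, Jensen's inequality gives $\min F\le F(I)\le Cp$.

Let $\hat\Omega$ be a minimizer. Let $E$ be symmetric, with every entry of $E-\eta I$ at most $\eta/p$ in absolute value. Then $0\preceq E\preceq2\eta I$ and $\|E\|_1\le2\eta p$. By (13),

$$
F(\hat\Omega+E)\le\min F+16b\eta np.
$$

Take $\eta=1/(16bnp\tau)$. These matrices $E$ form a set of volume $(2\eta/p)^{p(p+1)/2}$, so

$$
\int e^{-\tau(F-\min F)}\,d\Omega\ge e^{-Cp^2\log n}.
$$

Since $W\le1$, Hadamard's inequality gives $F\ge-p\log(2/\rho)+\rho\|\Omega\|_1/2$. Hence $\int e^{-(F-\min F)}\,d\Omega\le e^{Cp^2\log n}$. It follows that

$$
\pi_t(M^+\setminus\mathcal M_\delta\mid Y)\le\exp\{-(\tau-1)\delta+Cp^2\log n\}.
$$

This tends to zero when the constant in $\delta$ is large enough. ∎

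**Proof of Proposition 2.** Put $T=(1+\gamma)\sum_is_iq_i+\rho\|\Omega\|_1$. By (13),

$$
F(\Omega)-p\le F(\Omega/2)\le F(\Omega)-T/2+p\log2.
$$

Thus $T\le4p$. This proves the first assertion, and Markov's inequality gives the second.

Whp, $n^{-1}\sum_ie^{w_i/2}\le3$. By Jensen's inequality, any $m$ of the weights then sum to at most $2m\log(3n/m)$. Hence

$$
W(\Omega)\le\frac2n\sum_{i:q_i\le8p}w_i\le4(K+\log3)e^{-K},
$$

which gives the lower bound in (2). For the upper bound, Jensen's inequality gives

$$
F(I)\le-\frac an\sum_i\log w_i+\frac2n\sum_i\|y_i\|^2+\rho p.
$$

This is at most $a+Cp$ whp, because $-\mathrm E\log w_1<1$. ∎

**Proof of Proposition 3(i).** Fix a set of $m\ge4p/\varepsilon$ indices, and let $S$ be the average of $y_iy_i^\top$ over this set. By Bartlett's decomposition, $|\Omega_0S|$ is a product of independent variables $\chi^2_k/m$, for $k=m-p+1,\dots,m$.

Take $\nu=(m-p-1)/2\ge m/\{2(1+\varepsilon)\}$. Since $k/2-\nu\ge1$, we have $\Gamma(k/2)/\Gamma(k/2-\nu)\ge\Gamma(1+\nu)\ge(\nu/e)^\nu$. Thus

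$$
\mathrm E(\chi_k^2/m)^{-\nu}\le\{em/(2\nu)\}^\nu\le e^{m/2}.
$$

Let $x=(1+\varepsilon)p+2(1+\varepsilon)^2\log(en/m)$. Markov's inequality gives

$$
\mathrm P(\log|\Omega_0S|\le-x)\le(en/m)^{-(1+\varepsilon)m}.
$$

A union bound over all such sets has total at most $\sum_{m=1}^n(en/m)^{-\varepsilon m}$, which tends to zero by dominated convergence.

For the set retained by $\Omega$, we have $|\Omega S|\le\{\operatorname{tr}(\Omega S)/p\}^p\le8^p$. Hence whp $\log|\Omega|\le p\log(8b)+x$. ∎

**Proof of Proposition 3(ii).** We adapt the random sparsification argument used for voting classifiers by Schapire et al. (1998). Let $Q$ be the law of $y_1$ and $Q_n$ the empirical law. Put $L_p=\log(2p^2)$ and $\eta=m/(100n)$. Fix an integer $r\ge2/\varepsilon$. By (14) with a fixed $k>2b$ and a union bound, whp

$$
\max_j\frac1n\sum_iy_{ij}^{2r}\le C. \tag{15}
$$

*Step 1: sparse quadratic forms.* Fix an integer $m$ with $4L_p\le m\le n$. Consider the polynomials $f(y)=\sum_{l=1}^N\pm y_{j_l}y_{k_l}$ in the coordinates of $y$, with $N\le m/(2L_p)$. There are at most $2e^{m/2}$ of them.

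For each $f$, its sublevel sets of $Q$-measure at most $2\eta$ are nested, so their union has measure at most $2\eta$. By the binomial tail bound, this union contains at least $m/2$ observations with probability at most $(4e/100)^{m/2}\le e^{-m}$. The sum over $f$ and $m\ge4L_p$ tends to zero. Hence whp, for all such $m$ and $f$ and all real $v$,

$$
Q(f\le v)\le2\eta\quad\Longrightarrow\quad nQ_n(f\le v)<m/2. \tag{16}
$$

*Step 2: reduction.* Let $\Omega$ satisfy the hypotheses, with $m=m(\Omega)$ and $\Lambda=\|\Omega\|_1$. Define $R>0$ by $(3eR/p)^{p/2}|\Sigma\Omega|^{-1/2}=\eta$. Bounding the Gaussian density by its maximum and using $\Gamma(1+p/2)\ge\{p/(2e)\}^{p/2}$, we obtain

$$
Q(y^\top\Omega y\le3R)\le\eta,\qquad|\Omega|^{1/p}\le C(R/p)\eta^{-2/p}. \tag{17}
$$

Note also that

$$
(\Lambda/p)\sqrt{\log p/m}\le2e^{K/2-\ell}. \tag{18}
$$

If $R<8p$, the result follows from (17). If $m<4L_p$, it follows from $|\Omega|^{1/p}\le\Lambda/p$ and (18). We may therefore assume that $R\ge8p$ and $m\ge4L_p$.

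*Step 3: sparsification.* Draw $N$ index pairs independently, choosing $(j,k)$ with probability $|\omega_{jk}|/\Lambda$. Put

$$
\tilde f(y)=\frac\Lambda N\sum_{l=1}^N\operatorname{sign}(\omega_{j_lk_l})\,y_{j_l}y_{k_l}.
$$

Its mean is $y^\top\Omega y$. By (14), (15) and Markov's inequality, with expectation taken over the index pairs,

$$
\mathrm E\,(Q+Q_n)\{|\tilde f(y)-y^\top\Omega y|>R\}\le C\{\Lambda/(R\sqrt N)\}^r.
$$

This is at most $\eta$ for $N=\lceil C'\eta^{-2/r}\Lambda^2/R^2\rceil$, with $C'$ large enough. Choose a realization for which the exceptional set has $(Q+Q_n)$-measure at most $\eta$. Then $\{\tilde f\le2R\}$ has $Q$-measure at most $2\eta$ and contains at least $m-n\eta\ge m/2$ observations.

By (16), we must have $N>m/(2L_p)\ge2$. Consequently,

$$
R\le C\eta^{-1/r}\Lambda\sqrt{\log p/m}.
$$

The result follows from (17) and (18), since $2/p+1/r\le\varepsilon$ for large $p$. ∎

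**Proof of Proposition 4.** (i) For $\xi\sim\mathcal N_p(0,\gamma\Omega)$, we have $e^{-\gamma y^\top\Omega y/2}=\mathrm E_\xi\cos(\xi^\top y)$. Thus $\zeta(\Omega)=\mathrm E_\xi X(\xi)$, where

$$
X(\xi)=\frac1n\sum_iw_i\cos(\xi^\top y_i)-\mathrm E\cos(\xi^\top y_1).
$$

Since $\mathrm E\|\xi\|^2\le2n^{2b}$, the region $\|\xi\|>n^{b+1}$ contributes $O_P(n^{-2})$ uniformly in $\Omega$. The remaining ball has a $1/n$-net with at most $e^{Cp\log n}$ points, and $X$ has Lipschitz constant $O_P(\sqrt p)$. At each point, Bernstein's inequality gives $\mathrm P(|X(\xi)|>\eta)\le2e^{-c\eta^2n}$ for $\eta\le1$. A union bound proves (i).

(ii) We follow the approach to Lipschitz losses in van de Geer (2008). Let $\epsilon_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for 1-Lipschitz functions $\varphi_i$ vanishing at zero, a bounded set $\mathcal T\subset\mathbb R^n$ and $k\ge1$,

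$$
\Big\|\sup_{x\in\mathcal T}\Big|\sum_i\epsilon_i\varphi_i(x_i)\Big|\Big\|_{L^k}\le2\Big\|\sup_{x\in\mathcal T}\Big|\sum_i\epsilon_ix_i\Big|\Big\|_{L^k}.
$$

Let $Z(v)$ be the supremum of $|\zeta(\Omega)-\zeta(\Omega_0)|$ over $\Omega\in M^+$ with $\|\Omega-\Omega_0\|_1\le v$. After symmetrization, apply the inequality conditionally, with $x_i=w_iy_i^\top(\Omega-\Omega_0)y_i$ and

$$
\varphi_i(x)=\frac{2w_i}\gamma\Big\{e^{-\gamma(y_i^\top\Omega_0y_i+x/w_i)_+/2}-e^{-\gamma y_i^\top\Omega_0y_i/2}\Big\}.
$$

Writing $X_{ijl}=w_iy_{ij}y_{il}$, we obtain

$$
\|Z(v)\|_{L^k}\le2\gamma v\,p^{2/k}\max_{j,l}\Big\|\frac1n\sum_i\epsilon_iX_{ijl}\Big\|_{L^k}.
$$

Take $k=\lceil\log n\rceil$, so that $p^{2/k}\le e^{2b}$. Since $\|X_{1jl}^2\|_{L^k}\le Ck^4$, (14) gives $\|n^{-1}\sum_iX_{ijl}^2\|_{L^k}\le C$. Khintchine's inequality now yields $\|Z(v)\|_{L^k}\le C\gamma vr_n$.

By Markov's inequality, $Z(v)\le eC\gamma vr_n$ with probability at least $1-1/n$. A union bound over the $O(\log n)$ radii $v=2^j\lambda$ needed to reach $4p/\rho+bp^2$ proves (ii). ∎

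**Proof of Proposition 5.** Let $\Pi=I-uu^\top$ and $v=u^\top Bu$, and let $B'$ be the compression of $B$ to $u^\perp$. The inequality $\|B\|_1-\log|B'|\ge\operatorname{tr}B'-\log|B'|\ge p-1$ gives $h\ge p-1$. The choice $B=\Pi$ gives $h\le2p$. For $B\in M^+$, write

$$
G-\log x=\{xv-\log(xv)\}+\{\|B\|_1-\log|B'|\}+\log\frac{v|B'|}{|B|}. \tag{19}
$$

The three terms are at least $1$, $p-1$ and $0$, the last by Fischer's inequality. This proves (i).

If $G\le\log x+C$, each term in (19) is bounded. Then $xv$ and the eigenvalues of $B'$ are bounded away from zero and infinity. It follows that $\|B\|_1\le C$ and $|B|\ge c/x$, so $B\succeq(c/x)I$. The triangle inequality also gives

$$
(z^\top Bz)^{1/2}\ge c\|\Pi z\|-C\|z\|/\sqrt x .
$$

These two bounds imply (iii).

For (ii), add $uu^\top/x$ to a matrix that nearly attains $h(u)$. This gives $\min G\le1+\log x+h(u)+p/x$. For $x\ge1$, a minimizer therefore satisfies the bounds of the previous paragraph. In particular, $\|Bu\|^2\le\|B\|_{\rm op}v\le C/x$, so $\|B-\Pi B\Pi\|_1\le Cx^{-1/2}$. The second term of (19) is then at least $h(u)-Cx^{-1/2}$, which gives the matching lower bound. ∎
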